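# Correcting Target Shift without Weights or Test Data: Minimax Rates for Kernel Least-Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under target shift, kernel ridge regression with incorrect importance weights has a bias that does not vanish with the sample size. We determine when this bias is unavoidable for *every* estimator, for binary labels, bounded inputs and kernels with a bounded, radially nonincreasing spectral density. If the test regression function lies in an RKHS ball, it can be learned from the training sample alone, with no weights and no test data, if and only if Krein's logarithmic integral of the spectral density diverges. Under a mild regularity condition, a truncation of this integral gives the minimax rate up to constants. For the Gaussian kernel on $\mathbb R^d$ the rate is $(\log\log n/\log n)^{d/4}$, and a source condition of order $r\in(1/2,1]$ changes it to $n^{-(2r-1)/(4r)+o(1)}$. The minimax lower bounds hold even if the test input distribution is known, so unlabeled test data cannot improve these rates. The same rates hold for the excess classification risk.

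## 1 Introduction

A classifier is often trained with class proportions that differ from those it will meet in use. Under *target shift* this is the only difference between the two distributions, and weighting each example by the ratio of the proportions removes it.

Gogolashvili (2022) proved that importance-weighted kernel ridge regression (IW-KRR) with exact weights attains the no-shift rate $n^{-r/(2r+s)}$, where $r$ is the source exponent and $s\le1$ the capacity exponent. The same paper shows that incorrect weights leave a bias which a richer model does not remove. It points to unlabeled test inputs as the way to obtain the weights, and leaves end-to-end rates open.

That bias belongs to one estimator with fixed weights. We keep the source condition, take binary labels, and ask about all estimators: (i) when the bias can be removed without knowing the weights; (ii) at what rate; and (iii) whether unlabeled test inputs help.

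1. **A dichotomy.** For a radial kernel with spectral density $p$, uniformly consistent learning over an RKHS ball is possible exactly when $\int_1^\infty t^{-2}\log(1/p(t))\,dt=\infty$. The bias is therefore unavoidable for Matérn kernels. For the Gaussian kernel it can be removed without any observation from the test distribution.

2. **The minimax rate in closed form.** Under a regularity condition on $p$, the rate is $\tau_n^{-d/2}$, where $\tau_n$ solves a scalar equation. Our estimator uses no test data, while our lower bound grants unlimited unlabeled test data.

3. **A sharp polynomial barrier.** With unknown weights, no kernel in our family allows an exponent larger than $(2r-1)/(4r)$, which is strictly below $r/(2r+s)$. The Gaussian kernel attains this exponent.

4. **Classification and more labels.** The rates carry over to the excess classification risk. With three real label values, correction from training data alone fails for every kernel in the family.

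The mechanism is that the source condition constrains the *test* regression function $f$. Wrong weights replace $f$ by $(f+\theta)/(1+\theta f)$ for some $\theta\neq0$. Functions in the RKHS vanish at infinity, whereas this transform tends to $\theta$. The inputs are bounded, so the limit is never observed, and the question becomes how far the data allow one to extrapolate. That distance is of order $\tau_n$.

**Related work.** Label-shift estimators use unlabeled test inputs, and their guarantees require distinguishable class-conditional distributions (Saerens et al., 2002; Lipton et al., 2018). Maity et al. (2022) give minimax rates for nonparametric classification with test data. Liu and Guo (2026) give end-to-end kernel rates for continuous labels, using unlabeled test inputs and a source condition on the weights. We use no test inputs, class separation or source condition on the weights.

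In parametric choice-based sampling, unknown population shares can be identified through the form of the model (Cosslett, 1981), although not in logistic regression with an intercept (Prentice and Pyke, 1979). Identification at infinity (Chamberlain, 1986) uses inputs with unbounded support. We know of no earlier characterization or minimax rate for correcting target shift without test data in an RKHS model on a bounded domain.

The closest analytic results are qualitative. Steinwart et al. (2006) showed that the Gaussian RKHS contains no nonzero function that is constant on an open set. Dette and Zhigljavsky (2021) excluded polynomials when the spectral moment problem is determinate. The logarithmic integral is that of Krein (1945). We determine the order of the best approximation of constants, using the box convolutions of Ingham (1934) and the propagation argument of Bang (1953); see also Nazarov et al. (2004). The passage to a modulus of continuity follows Donoho and Liu (1991). Our criterion is a kernel conditional-moment criterion of the kind studied by Dikkala et al. (2020).

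**Organization.** Section 2 fixes the model. Section 3 treats general radial kernels, Section 4 the Gaussian kernel, and Section 5 classification. The longer proofs are in the appendix.

## 2 Problem Setup and Preliminaries

Let $X=\mathbb R^d$ and $Y=\{-1,1\}$. The sample $\mathbf z=(x_i,y_i)_{i\le n}$ is i.i.d. from $\rho^{\rm tr}$. Target shift means
$$d\rho^{\rm te}(x,y)=w(y)\,d\rho^{\rm tr}(x,y),$$
and here $w$ is unknown. Write $\nu=\rho^{\rm te}_X$, let $\|\cdot\|_\nu$ be the norm of $L^2(\nu)$, and let $f_*(x)=\int y\,d\rho^{\rm te}(y\mid x)$. The closed ball of radius $a$ about the origin is $B_a$.

**Assumption 1 (Radial Kernel).** The kernel is $K(x,x')=\int e^{i\xi\cdot(x-x')}p(|\xi|)\,d\xi$, where $p\geq0$ is bounded and nonincreasing, and $K(x,x)=1$. The unit of length is chosen so that $p(1)>0$.

The RKHS $\mathcal H$ consists of the real functions $g(x)=\int e^{i\xi\cdot x}\widehat g(\xi)\,d\xi$ with
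$$\|g\|_{\mathcal H}^2=\int|\widehat g(\xi)|^2/p(|\xi|)\,d\xi<\infty .$$
They satisfy $\|g\|_\infty\le\|g\|_{\mathcal H}$ and $\|g\|_{L^2(\mathbb R^d)}\le C\|g\|_{\mathcal H}$. The test covariance operator $T$ on $\mathcal H$ is defined by $\langle Tg,g\rangle_{\mathcal H}=\|g\|_\nu^2$, and $\|T\|\le1$.

**Assumption 2 (Source Condition).** For some $r\in[1/2,1]$ and $R>0$, we have $f_*=T^{r-1/2}f_0$ $\nu$-almost everywhere, with $\|f_0\|_{\mathcal H}\le R$.

We identify $f_*$ with this element of $\mathcal H$. In terms of the integral operator $L$, the condition reads $\|L^{-r}f_*\|_\nu\le R$, which is the hypothesis used for classification by Gogolashvili (2022). For $r=1/2$ it says only that $\|f_*\|_{\mathcal H}\le R$.

**Assumption 3 (Inputs and Weights).** For constants $0<D_0\le1\le D$, $b_0>0$ and $W>1$, we have $\nu(B_D)=1$, $\nu(dx)\ge b_0\,dx$ on $B_{D_0}$, and $1/W\le w\le W$.

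No smoothness of $\nu$ is required. Let $\mathcal P_r$ be the set of target-shift pairs satisfying Assumptions 2 and 3, and define
$$\mathfrak M_n(r)=\inf_{f_n}\sup_{\mathcal P_r}\mathbb E\|f_n-f_*\|_\nu ,$$
where $f_n$ is any function of the training sample. Let $\mathfrak M_n(r,\nu)\le\mathfrak M_n(r)$ be the same quantity with the supremum restricted to one test marginal $\nu$. The estimator may then depend on $\nu$, so lower bounds for it cover any amount of unlabeled test data.

Constants $c,C>0$ may change between lines. Unless stated otherwise, they depend only on $K,d,r,R,D_0,D,b_0,W$.

## 3 Main Results: Radial Kernels

**What a wrong weight leaves in the training data.** For a candidate weight $v:Y\to[1/W,W]$, write
$$v(y)/w(y)=a(1+\theta y),\qquad a\ge W^{-2},\quad|\theta|<1 .$$
The candidate is correct up to scale exactly when $\theta=0$. For $\|g\|_{\mathcal H}\le R$ define the residual
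$$F=f_*-g+\theta(1-f_*g).\tag{1}$$
Since $y^2=1$, every bounded measurable $\phi$ satisfies
$$\int v(y)(y-g(x))\phi(x)\,d\rho^{\rm tr}=a\int(1+\theta y)(y-g(x))\phi(x)\,d\rho^{\rm te}=a\int F\phi\,d\nu.\tag{2}$$
Let $\widetilde{\mathcal H}$ be the RKHS of $\widetilde K=1+K+K^2$. The sum and product rules for kernels give $\|F\|_{\widetilde{\mathcal H}}\le(1+R)^2$. Thus test functions from $\widetilde{\mathcal H}$ detect any nonzero residual. Also,
$$\|g-f_*\|_\nu\le\|F\|_\nu+(1+R)|\theta|.\tag{3}$$

**The estimator.** Let $\mathcal G$ be a convex subset of $\{\|g\|_{\mathcal H}\le R\}$, and let $\widetilde{\mathbf K}$ be the Gram matrix of $\widetilde K$. Put $\mathbf u_i=v(y_i)(y_i-g(x_i))$ and
$$J(v,g)^2=\tfrac1n\,\mathbf u^\top\widetilde{\mathbf K}(\widetilde{\mathbf K}+n\lambda)^{-1}\mathbf u.\tag{4}$$
Choose $(v_{\mathbf z},f_{\mathbf z})\in[1/W,W]^2\times\mathcal G$ minimizing $J$ to within $1/n$; the tolerance permits a measurable choice. For each $v$ the problem is convex in $g$. Let $\theta_{\mathbf z}$ and $F_{\mathbf z}$ be the corresponding values of $\theta$ and $F$.

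**The rate.** Put $Q(t)=\log^+(1/p(t))\in[0,\infty]$, and define the truncated Krein integral
$$I(N)=\int_1^\infty\frac{\min\{Q(t),N\}}{t^2}\,dt .$$
It is concave and nondecreasing, with $0\le I(N)\le N$. Let $\tau_n\ge e$ be the unique solution of
$$\tau_n=e+I\!\left(\frac{\log n}{\log\tau_n}\right).\tag{5}$$
Then $\tau_n\le e+\log n$. The sequence tends to infinity if $I(\infty)=\infty$, and is bounded otherwise.

**Theorem 1 (Correction without Test Data).** *Take $\mathcal G=\{\|g\|_{\mathcal H}\le R\}$ and $\lambda=n^{-1/3}$, and set*
$$\mathcal E_n=\sup_{\mathcal P_{1/2}}\mathbb E\big[\|f_{\mathbf z}-f_*\|_\nu+|\theta_{\mathbf z}|\big].$$

*(a) If $I(\infty)=\infty$, then $\mathcal E_n\to0$.*

*(b) We have $\mathcal E_n\le C\tau_n^{-d/2}$ whenever*
$$p(At)\le p(t)^2\quad\text{for some }A>1\text{ and all large }t.\tag{6}$$

The proof is in Appendix A.3. The bound on $\theta_{\mathbf z}$ means that the training sample also reveals the test class proportions. The next result, proved in Appendix A.2, shows that the rate cannot be improved.

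**Theorem 2 (Minimax Lower Bound).** *For every kernel satisfying Assumption 1, every $r\in[1/2,1]$, every $\nu$ allowed by Assumption 3, and all large $n$,*
$$\mathfrak M_n(r,\nu)\ge c\,n^{-\frac{2r-1}{4r}}\,\tau_n^{-d/2}.$$

**Corollary 3 (Dichotomy and Rate).** *Each of $\mathfrak M_n(1/2)$ and $\mathfrak M_n(1/2,\nu)$ tends to zero if and only if $I(\infty)=\infty$. If (6) holds or $I(\infty)<\infty$, then*
$$\mathfrak M_n(1/2,\nu)\asymp\mathfrak M_n(1/2)\asymp\tau_n^{-d/2}.$$

*Proof.* Combine Theorems 1 and 2. When $I(\infty)<\infty$, the zero estimator supplies the upper bound. ∎

Solving (5) gives the following rates.

| Kernel | Order of $I(N)$ | Minimax rate for $r=1/2$ |
|---|---|---|
| Matérn, including Laplace | $1$ | $1$ |
| $(1+\lvert x-x'\rvert^2)^{-\beta}$, $\beta>d/2$ | $\log N$ | $(\log\log n)^{-d/2}$ |
| Gaussian | $\sqrt N$ | $(\log\log n/\log n)^{d/4}$ |
| Band-limited | $N$ | $(\log\log n/\log n)^{d/2}$ |

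The rates improve with the dimension. A function that stays near $\theta$ on a ball of radius $\tau_n$ has $L^2(\mathbb R^d)$ norm at least of order $|\theta|\tau_n^{d/2}$, and the RKHS ball limits this norm.

Since $(2r-1)/(4r)<r/(2r+1)$, Theorem 2 also shows that the known-weight rate cannot be recovered under these hypotheses, however the weights are estimated. In the hard instances the two classes are nearly indistinguishable. Stronger guarantees from unlabeled data therefore need an additional assumption, such as class separation.

## 4 Gaussian Kernel: Polynomial Rates

Let $K(x,x')=e^{-|x-x'|^2/2}$. Other bandwidths follow by rescaling. With known weights, the rate is $n^{-1/2+o(1)}$ for every $r$. With unknown weights, $r$ determines the exponent.

Let $\mathbf e_1$ be the first coordinate vector. For $g\in\mathcal H$ write $e^{z^2/2}g(z\mathbf e_1)=\sum_ka_k(g)z^k$, and define
$$\mathcal G_r=\big\{g:\ \|g\|_{\mathcal H}\le R,\ \ |a_k(g)|\le RD^k(k!)^{-r}\text{ for all }k\ge0\big\}.$$
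This convex set does not depend on the unknown $\nu$.

**Theorem 4 (Gaussian Kernel).** *Let $r\in(1/2,1]$. Use (4) with $\mathcal G=\mathcal G_r$ and $\lambda=(\log n)^{d+3}/n$. For every $\epsilon>0$,*
$$\sup_{\mathcal P_r}\mathbb E\big[\|f_{\mathbf z}-f_*\|_\nu+|\theta_{\mathbf z}|\big]\le C_\epsilon\,n^{-\frac{2r-1}{4r}+\epsilon}.$$
*Together with Theorem 2, this shows that $\mathfrak M_n(r)$ and $\mathfrak M_n(r,\nu)$ both equal $n^{-\frac{2r-1}{4r}+o(1)}$.*

See Appendix A.4. For $r=1$, a shift about which nothing is observed is corrected at rate $n^{-1/4+o(1)}$.

Without test data, this exponent is not caused by a few degenerate distributions. Call a pair in $\mathcal P_r$ *interior* if it satisfies Assumptions 2 and 3 with smaller $R,W$ and larger $b_0$, and $\|f_*\|_{L^\infty(\nu)}<1$.

**Theorem 5 (Local Lower Bound).** *Let $r\in(1/2,1]$, let $P$ be an interior pair, and let $\epsilon>0$. For all large $n$ there is $P_n\in\mathcal P_r$ such that every estimator based on the training sample has risk at least $n^{-\frac{2r-1}{4r}-\epsilon}$ under $P$ or under $P_n$.*

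The proof is in Appendix A.5.

## 5 Classification under Target Shift

The excess test misclassification risk of a score $g$ is $\int|f_*|\,\mathbf 1\{\operatorname{sgn}g\ne\operatorname{sgn}f_*\}\,d\nu$, with $\operatorname{sgn}0=1$. We impose no margin condition.

**Corollary 6.** *Theorems 1, 2 and 4 and Corollary 3 remain true when $\|g-f_*\|_\nu$ is replaced by the excess classification risk.*

*Proof.* Where the signs differ, $|f_*|\le|g-f_*|$. The excess risk is thus at most $\|g-f_*\|_\nu$, which gives the upper bounds. Appendix A.2 proves the lower bound for both losses. ∎

### 5.1 Three label values

The identity (2) relies on a binary conditional law being determined by its mean. One more label value removes the effect.

**Proposition 7.** *Replace $Y$ by $\{-1,\frac12,1\}$, and suppose some $\nu$ satisfies Assumption 3 with a constant larger than $b_0$. Then $\inf_n\mathfrak M_n(r)>0$ for every kernel in Assumption 1 and every $r\in[1/2,1]$.*

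*Proof.* Fix a small $\epsilon>0$ and let $v=(1,1+\epsilon,1-\epsilon)$. The linear system
$$\sum_y\pi_y=1,\qquad\sum_yy\pi_y=t,\qquad\sum_yv(y)y\pi_y=0$$
is nonsingular, with solution $(2/5,2/5,1/5)$ at $t=0$. Its solution is therefore positive for small $|t|$.

Choose $f=T^{r-1/2}f_0$ with $\|f_0\|_{\mathcal H}$ small and $\|f\|_\nu>0$. Let $\rho^{\rm tr}$ have input marginal $\nu$ and conditional law $\pi$ at $t=f(x)$. With $w=1$ the test regression function is $f$, and with $w\propto v$ it is $0$. Both pairs are in the class for small $\epsilon$. They have the same training law and comparable test marginals. ∎

## 6 Conclusion

For binary labels and an RKHS ball, the bias under unknown target shift is unavoidable exactly when the Krein integral converges. When it diverges, the source condition identifies the weights. We obtained the resulting rate up to constants under (6), and the exact exponent for the Gaussian kernel under higher source conditions.

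These results also show how much the source condition assumes. Adding an intercept to the model destroys identification, because different constant regression functions can share a training law. Hastie and Fithian (2013) give a related warning about prevalence estimates that rest on functional form.

We have not determined the rate for non-Gaussian kernels when $r>1/2$, the subpolynomial factor in Theorem 4, or the optimal rates under a margin condition.

# Appendix

We first state the cited tools and prove the approximation result behind Theorems 1 and 2.

## A Auxiliary Results

**Bernstein inequality** (Caponnetto and De Vito, 2007, Proposition 2). Let $Z_i$ be i.i.d. in a separable Hilbert space, with $\|Z_i\|\le H/2$ and $\mathbb E\|Z_i\|^2\le\sigma^2$. With probability at least $1-\delta$,
$$\Big\|\frac1n\sum_iZ_i-\mathbb EZ_1\Big\|\le2\Big(\frac Hn+\frac\sigma{\sqrt n}\Big)\log\frac2\delta .$$

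**Two-point bound** (Tsybakov, 2009, Chapter 2). If two nonnegative losses satisfy $\ell_0+\ell_1\ge\Delta$ for every decision, then $\max_i\mathbb E_i\ell_i\ge\frac\Delta2(1-\mathrm{TV})$, where TV is the total variation distance between the two laws of the data. Moreover,
$$\mathrm{TV}(P^n,P_0^n)\le\tfrac12\big((1+\chi^2(P\|P_0))^n-1\big)^{1/2}.$$

**Beurling's gap theorem** (Koosis, 1988, Chapter VII.A). Let $\mu$ be a finite complex measure on $\mathbb R$ with $\int_1^\infty t^{-2}\log|\mu|([t,\infty))\,dt=-\infty$. If its Fourier transform vanishes on an interval of positive length, then $\mu=0$.

**Gaussian RKHS** (Steinwart et al., 2006). Its elements are the functions $g(x)=e^{-|x|^2/2}\sum_\alpha c_\alpha x^\alpha$ with $\|g\|_{\mathcal H}^2=\sum_\alpha\alpha!\,c_\alpha^2<\infty$. By Cauchy–Schwarz, they extend to entire functions with $|g(z)|\le\|g\|_{\mathcal H}e^{|z|^2}$.

### A.1 Approximation of constants

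Define
$$\omega(\delta)=\sup\Big\{\theta\ge0:\ \sup_{B_1}|u-\theta|\le\delta\text{ for some }u\text{ with }\|u\|_{\mathcal H}\le1\Big\}.$$

**Proposition 8.** *Under Assumption 1:*

*(i) $\omega(1/n)\ge c\tau_n^{-d/2}$ for all large $n$.*

*(ii) If $I(\infty)=\infty$, then $\omega(\delta)\to0$ as $\delta\to0$.*

*(iii) If (6) holds, then $\omega(n^{-1/8})\le C\tau_n^{-d/2}$ for all large $n$.*

Throughout the proof, write $\tau=\tau_n$ and $N_0=\log n/\log\tau$, so that $N_0\to\infty$. Set
$$t_j=\inf\{t\ge1:Q(t)\ge j\},\qquad S_N=\sum_{j=1}^N1/t_j .$$
Then $p(t)\ge ce^{-j}$ for $t<t_j$, and $p(t)\le e^{-j}$ for $t>t_j$. Since $S_N=\int_1^\infty\min\{\lfloor Q\rfloor,N\}\,t^{-2}dt$, we have
$$I(N)-1\le S_N\le I(N),\qquad N/t_N\le S_N\le N.\tag{7}$$

#### Proof of (i)

**Step 1: A function equal to one on a large cube.** Fix an integer $N\ge1$. Let $\mu$ be the convolution, over $j\le N$, of the uniform laws on the centered cubes of half-side $2e\sqrt d/t_j$. Let $\varphi_\mu$ be its characteristic function. The $j$th factor of $\varphi_\mu$ has modulus at most $\min\{1,t_j/(2e|\xi|)\}$. Hence
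$$|\varphi_\mu(\xi)|\le e^{-N}\ \text{ if }|\xi|\ge t_N/2,\qquad|\varphi_\mu(\xi)|^2\le Cp(|\xi|)\ \text{ if }|\xi|<t_N.\tag{8}$$
For the second bound, use $p(1)>0$ when $|\xi|\le1$. Otherwise at least $\lfloor Q(|\xi|)\rfloor$ factors are at most $1/e$.

Fix a smooth compactly supported $\chi$ with values in $[0,1]$ and equal to one on $[-2,2]^d$. Put
$$H=1+64\sqrt d\,S_N,\qquad\phi_0=\chi(\cdot/H)*\mu .$$
Then $0\le\phi_0\le1$, and $\phi_0=1$ on $[-H,H]^d$. Split $\phi_0=\phi_1+\phi_2$, where $\phi_1$ contains the frequencies $|\xi|<t_N/2$. Since $\widehat\phi_0(\xi)=H^d\widehat\chi(H\xi)\varphi_\mu(\xi)$, (8) gives
$$\|\phi_1\|_{\mathcal H}\le CH^{d/2},\qquad\|\phi_2\|_{L^2(\mathbb R^d)}\le Ce^{-N}H^{d/2},\qquad\|\phi_2\|_\infty\le Ce^{-N}.$$

**Step 2: Restoring flatness at the origin.** Put $b=8\sqrt d\,N/t_N\le H/8$, and define
$$\varsigma(x)=\prod_{i=1}^d\frac{\sin^2(x_i/b)}{(x_i/b)^2},\qquad q=\sum_{k=N}^{2N}\binom{2N}k\varsigma^k(1-\varsigma)^{2N-k}.$$
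Then $0\le q\le1$, $q\le(4\varsigma)^N$ and $1-q\le(4(1-\varsigma))^N$. The function $q$ is a polynomial in $\varsigma$ of degree at most $2N$ without constant term. It is therefore integrable, with spectrum in $|\xi|\le4\sqrt dN/b=t_N/2$.

Define $\phi=\phi_1+q(1-\phi_1)$. Outside $[-H,H]^d$ we have $4\varsigma\le1/16$, and $\int\varsigma=(\pi b)^d$. Thus
$$q(1-\phi_1)=q(1-\phi_0)+q\phi_2$$
has $L^2(\mathbb R^d)$ norm at most $Ce^{-N}H^{d/2}$. Its spectrum lies in $|\xi|\le t_N$, where $p\ge ce^{-N}$ almost everywhere. It follows that
$$\|\phi\|_{\mathcal H}\le CH^{d/2}.$$

On $B_1$ we have $1-\phi=(1-q)\phi_2$ and $1-\varsigma\le1/(3b^2)$. Therefore
$$\sup_{B_1}|1-\phi|\le Ce^{-\ell(N)},\qquad\text{where }\ell(j)=j\big(1+\log^+(j/t_j)\big).$$

**Step 3: Choice of $N$.** Let $N$ be the least integer with $N\ge2N_0$ and $\ell(N)\ge\log n$. If $2N_0\le j<N$, then $\ell(j)<\log n$. Hence $j<\log n$ and $j/t_j\le n^{1/j}\le\sqrt\tau$. By (7) and concavity of $I$,
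$$S_N\le I(2N_0)+\sqrt\tau\sum_{2N_0\le j<\log n}\frac1j+1\le2\tau+\sqrt\tau(1+\log\log\tau)+1\le C\tau .$$
So $\|\phi\|_{\mathcal H}\le C\tau^{d/2}$ and $\sup_{B_1}|\phi-1|\le C/n$. Dividing $\phi$ by $C\tau^{d/2}$ proves (i). ∎

#### Proof of (ii)

Let $\theta=\lim_{\delta\downarrow0}\omega(\delta)$. Weak compactness of the unit ball gives $u\in\mathcal H$ with $u=\theta$ on $B_1$. Let $u'$ be the convolution of $u$ with the uniform law on $B_{1/2}$. Then $u'=\theta$ on $B_{1/2}$. The characteristic function of that law is square integrable, so Cauchy–Schwarz gives
$$\int_{|\xi|\ge t}|\widehat{u'}|\le C\sqrt{p(t)} .$$
Let $\mu_1$ be the image of $\widehat{u'}(\xi)\,d\xi$ under $\xi\mapsto\xi_1$. The Fourier transform of $\mu_1-\theta\delta_0$ vanishes on $[-1/2,1/2]$. Beurling's theorem gives $\mu_1=\theta\delta_0$. Since $\mu_1$ has no atoms, $\theta=0$. ∎

#### Proof of (iii)

**Step 1: Derivative bounds.** Condition (6) gives $t_{2j}\le Ct_j$. Hence $t_k\le C(k/j)^\gamma t_j$ for all $k\ge j$ and some $\gamma>0$. In particular, $t_j\le C^j$ and $\prod_{i\le j}t_i\ge(ct_j)^j$. Splitting into the shells $t_k<|\xi|\le t_{k+1}$ gives
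$$\int|\xi|^{2j}p(|\xi|)\,d\xi\le t_j^{2j}+C^jt_j^{2j+d}\sum_{k\ge j}e^{-k}(2k/j)^{\gamma(2j+d)}\le(Ct_j)^{2j},$$
where we used $(2k/j)^{\gamma(2j+d)}\le C^je^{k/2}$. We can therefore fix $C_1\ge1$ such that $M_0=1$ and $M_j=\prod_{i\le j}(C_1t_i)$ satisfy
$$\Big(\int|\xi|^{2j}p(|\xi|)\,d\xi\Big)^{1/2}\le M_j,\qquad M_j\ge t_j^j\qquad(j\ge1).$$

Suppose $\|u\|_{\mathcal H}\le1$ and $|u-\theta|\le\delta=n^{-1/8}$ on $B_1$. Fix a unit vector $\mathbf e$ and put $h(x)=u(x\mathbf e)-\theta$ for $x\in\mathbb R$. Then $\|h^{(j)}\|_\infty\le M_j$ for $j\ge1$. Call $h$ *$m$-flat at $x$* if
$$|h^{(j)}(x)|\le e^{j-m}M_j\quad\text{for }0\le j\le m .$$

**Step 2: Flatness at the origin.** Let $N=\lfloor c_1N_0\rfloor$ and $a=\min\{1,c_2N/t_{2N}\}$, with small constants $c_1,c_2\le1$. On $[-a,a]$, the Taylor polynomial of $h$ of degree $2N-1$ is bounded by $\delta+M_{2N}a^{2N}/(2N)!$.

By Bernstein's ellipse inequality, a polynomial of degree $k$ bounded by one on $[-1,1]$ is bounded by $3^k$ on the unit disc. Cauchy's estimate then gives, for $j\le N$,
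$$|h^{(j)}(0)|\le9^Nj!\,a^{-j}\delta+9^N\frac{j!}{(2N)!}M_{2N}a^{2N-j}.$$

For the second term, use $(2N)!/j!\ge(2N/e)^{2N-j}$ and $M_{2N}\le M_j(C_1t_{2N})^{2N-j}$. The term is at most $9^N(eC_1c_2/2)^{2N-j}M_j$, which is at most $\frac12e^{-N}M_j$ if $c_2$ is small.

For the first term, (7) gives $N/t_N\le\tau$, so $j!\,a^{-j}\le(N/a)^j\le(C\tau t_N)^j$. Also
$$M_j\ge M_N(C_1t_N)^{j-N}\ge C_1^{-N}t_N^j .$$
The term is thus at most $\delta(C\tau)^NM_j$. Since $\tau\ge e$ and $\tau^{N_0}=n$, this is at most $\frac12e^{-N}M_j$ if $c_1$ is small and $n$ is large. Hence $h$ is $N$-flat at $0$.

**Step 3: Bang's propagation.** Suppose $h$ is $m$-flat at $x$, with $m\ge1$, and let $|x'-x|\le1/(eC_1t_m)$. For $j<m$, apply Taylor's formula with the global bound on $h^{(m)}$ in the remainder:
$$|h^{(j)}(x')|\le\sum_{i=0}^{m-j}e^{j+i-m}M_{j+i}\frac{|x'-x|^i}{i!}\le e^{j-m+1}M_j .$$
So $h$ is $(m-1)$-flat at $x'$. Iterating in every direction $\mathbf e$ gives, for $m\le N$,
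$$|u-\theta|\le e^{-m}\quad\text{on the ball of radius }(S_N-S_m)/(eC_1).$$

By (7) and concavity, $S_N\ge(N/N_0)I(N_0)-1\ge c\tau-C$. Take $m=\lceil d\log\tau\rceil$. If $\tau$ exceeds a suitable constant, then $m<N$ and the radius is at least $c\tau$. Since $\|u\|_{L^2(\mathbb R^d)}\le C$, we obtain $\theta\le\tau^{-d}+C\tau^{-d/2}$. For smaller $\tau$, the trivial bound $\theta\le2$ suffices. ∎

### A.2 Proof of Theorem 2: Minimax Lower Bound

**Construction of the regression function.** Monotonicity of $p$ gives $\|u(\cdot/D)\|_{\mathcal H}\le D^{d/2}\|u\|_{\mathcal H}$. Proposition 8(i) therefore provides $u$ and $\theta\ge c\tau_n^{-d/2}$ with
$$\|u\|_{\mathcal H}\le1,\qquad\sup_{B_D}|u-\theta|\le1/n .$$
Let $\lambda=n^{-1/(2r)}$ and $u_\lambda=\mathbf 1_{[\lambda,\infty)}(T)u$. Then $\|u-u_\lambda\|_\nu\le\sqrt\lambda$. Set
$$f=c_0\lambda^{r-1/2}u_\lambda,\qquad c_0=\min\{R,\,1/12,\,1-1/W\}.$$
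Both $f$ and $-f$ satisfy Assumption 2, and $\|f\|_\infty\le c_0$. The function $f$ is within $2c_0n^{-1/2}$ of a constant in $L^2(\nu)$, so $\operatorname{Var}_\nu f\le1/(36n)$. Since $\theta\ge c(\log n)^{-d/2}$, for large $n$ we have
$$\bar f:=\int f\,d\nu\ge c_0\lambda^{r-1/2}\big(\theta-\sqrt\lambda-1/n\big)\ge c\,n^{-\frac{2r-1}{4r}}\tau_n^{-d/2}.$$

**Construction of the distributions.** Define
$$\rho^{\rm te}_\pm(dx,y)=\frac{1\pm yf(x)}2\,\nu(dx),\qquad\rho^{\rm tr}_\pm(dx,y)=\frac{1\pm yf(x)}{2(1\pm y\bar f)}\,\nu(dx).$$
These are target-shift pairs with weights $1\pm y\bar f\in[1/W,W]$. Their test marginal is $\nu$, and their test regression functions are $\pm f$.

**Indistinguishability and separation.** Relative to $\nu\otimes\mathrm{Unif}(Y)$, the training densities are $1\pm y(f-\bar f)/(1\pm y\bar f)$. Each has $\chi^2$-divergence at most $4\operatorname{Var}_\nu f\le1/(9n)$ from that product law. The two sample laws are thus at total variation distance at most $(e^{1/9}-1)^{1/2}<1/2$.

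For any decision, the two regression losses sum to at least $2\|f\|_\nu\ge\bar f$. The two excess classification risks sum to $\int|f|\,d\nu\ge\bar f$. In both cases the two-point bound gives risk at least $\bar f/4$. ∎

### A.3 Proof of Theorem 1: Correction without Test Data

Let $\widetilde T$ be the covariance operator of $\widetilde K$ under $\rho^{\rm tr}_X$, and let $\widetilde T_{\mathbf x}$ be its empirical version. Put $\widetilde{\mathcal N}(\lambda)=\operatorname{Tr}[\widetilde T(\widetilde T+\lambda)^{-1}]$.

**Step 1: The residual is small.** We show that
$$f_*\in\mathcal G\ \text{ and }\ n\lambda\ge400\big(1+\widetilde{\mathcal N}(\lambda)\big)\log^2(2n)\quad\Longrightarrow\quad\mathbb E\|F_{\mathbf z}\|_\nu^2\le C\lambda.\tag{9}$$

Let $m_{\mathbf z}(v,g)=\frac1n\sum_iv(y_i)(y_i-g(x_i))\widetilde K_{x_i}$, with expectation $m(v,g)$. Then $J=\|(\widetilde T_{\mathbf x}+\lambda)^{-1/2}m_{\mathbf z}\|$, and $m(w,f_*)=0$ by (2). Put
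$$V=(\widetilde T+\lambda)^{-1/2},\qquad\Delta=\sup_{v,g}\|V(m_{\mathbf z}-m)(v,g)\| .$$

Write $v(y)=\alpha+\beta y$. Then $v(y)(y-g(x))$ is the inner product of
$$\Phi(x,y)=(1,y,K_x,yK_x)\quad\text{and}\quad(\beta,\alpha,-\alpha g,-\beta g).$$
The first vector has norm $2$ and the second has norm at most $C$. So $\Delta$ is at most $C$ times the Hilbert–Schmidt norm of the centered empirical mean of $V\widetilde K_x\otimes\Phi(x,y)$. Hence
$$\mathbb E\Delta^2\le C\widetilde{\mathcal N}(\lambda)/n\le C\lambda .$$

The operator $V\widetilde K_x\otimes V\widetilde K_x$ has Hilbert–Schmidt norm at most $3/\lambda$ and second moment at most $3\widetilde{\mathcal N}(\lambda)/\lambda$. By the Bernstein inequality, with probability at least $1-1/n$,
$$\tfrac12(\widetilde T+\lambda)\preceq\widetilde T_{\mathbf x}+\lambda\preceq\tfrac32(\widetilde T+\lambda).$$
On this event, comparison with the feasible point $(w,f_*)$ gives
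$$\|Vm(v_{\mathbf z},f_{\mathbf z})\|\le\Delta+\sqrt{3/2}\,\big(J(w,f_*)+1/n\big)\le3\Delta+2/n .$$
Apply (2) with $\phi=F_{\mathbf z}$, and use $\rho^{\rm tr}_X\le W\nu$:
$$W^{-2}\|F_{\mathbf z}\|_\nu^2\le\langle m(v_{\mathbf z},f_{\mathbf z}),F_{\mathbf z}\rangle_{\widetilde{\mathcal H}}\le(3\Delta+2/n)\big(W\|F_{\mathbf z}\|_\nu^2+\lambda(1+R)^4\big)^{1/2}.$$
Thus $\|F_{\mathbf z}\|_\nu^2\le C(\Delta^2+\lambda)$ on this event. Its complement contributes at most $(1+R)^4/n$ to the expectation. This proves (9).

**Step 2: Reduction to constants.** We show that every residual (1) satisfies
$$|\theta|\le C\,\omega(\|F\|_\nu).\tag{10}$$

Regard $p$ as a function on $\mathbb R^d$. For any $\xi$ and $\zeta$, one of $|\zeta|$ and $|\xi-\zeta|$ is at least $|\xi|/2$. Monotonicity therefore gives $(p*p)(\xi)\le2p(|\xi|/2)$. By Cauchy–Schwarz,
$$|\widehat f_**\widehat g|^2\le(p*p)\cdot\Big(\frac{|\widehat f_*|^2}p*\frac{|\widehat g|^2}p\Big).$$
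Consequently $u_0=\theta-F=g-f_*+\theta f_*g$ satisfies
$$\int|\widehat u_0(\xi)|^2/p(|\xi|/2)\,d\xi\le C .$$

Since $D_0\le1$, a change of variables shows that $u_1(x)=u_0(D_0x/2)$ has $\|u_1\|_{\mathcal H}\le C$. Assumption 3 gives $\|u_1-\theta\|_{L^2(B_2)}\le C\|F\|_\nu$. Convolving $u_1$ with the uniform law on $B_1$ does not increase its RKHS norm. The result is uniformly within $C\|F\|_\nu$ of $\theta$ on $B_1$. Dividing by $\pm C$ proves (10).

**Step 3: Conclusion.** Since $\widetilde{\mathcal N}(\lambda)\le3/\lambda$, (9) applies with $\lambda=n^{-1/3}$ for large $n$. By Markov's inequality, $\|F_{\mathbf z}\|_\nu\le n^{-1/8}$ except with probability $Cn^{-1/12}$. The loss is bounded, so (3) and (10) give
$$\mathcal E_n\le C\omega(n^{-1/8})+Cn^{-1/12}.$$
Proposition 8(ii) proves (a). Proposition 8(iii) and $\tau_n\le e+\log n$ prove (b). ∎

### A.4 Proof of Theorem 4: Gaussian Kernel

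**Step 1: The target lies in $\mathcal G_r$.** The function $\phi_k(x)=x_1^ke^{-|x|^2/2}/\sqrt{k!}$ is a unit vector of $\mathcal H$, and $\sqrt{k!}\,a_k(g)=\langle g,\phi_k\rangle_{\mathcal H}$. Since $0\le2r-1\le1$, Jensen's inequality for the spectral measure of $T$ gives
$$\sqrt{k!}\,|a_k(f_*)|\le R\langle T^{2r-1}\phi_k,\phi_k\rangle^{1/2}\le R\|\phi_k\|_\nu^{2r-1}\le R\big(D^k/\sqrt{k!}\big)^{2r-1}.$$
Hence $f_*\in\mathcal G_r$.

Now let $g\in\mathcal G_r$ and $|\theta|<1$, and suppose that the residual (1) has $\|F\|_\nu\le\delta<1$. Fix a small $\epsilon>0$. Steps 2–4 prove
$$|\theta|\le C_\epsilon\,\delta^{1-\frac1{2r}-3\epsilon}.\tag{11}$$

**Step 2: Smallness on a complex polydisc.** The entire function $G(z)=e^{z\cdot z/2}F(z)$ is bounded on each polydisc, uniformly in $f_*,g,\theta$. So for every $\Lambda>1$, its Taylor polynomial of degree $k$ approximates it within $C_\Lambda\Lambda^{-k}$ on the unit polydisc $\mathbb D^d$.

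Every polynomial $P$ of degree at most $k$, with $k\geq1$, satisfies $\sup_{\mathbb D^d}|P|\le C_2^k\|P\|_{L^2(B_{D_0})}$. This follows by expanding $P$ in Legendre polynomials on a cube inside $B_{D_0}$. Therefore
$$\sup_{\mathbb D^d}|G|\le C_\Lambda C_2^k(\delta+\Lambda^{-k}).$$
Taking $k=\lceil\log(1/\delta)/\log\Lambda\rceil$ with $\Lambda$ large gives $\sup_{\mathbb D^d}|G|\le C_\epsilon\delta^{1-\epsilon}$.

**Step 3: Reduction to one variable.** Put $f^\circ(z)=\sum_ka_k(f_*)z^k$, and define $g^\circ$ in the same way. Then
$$G(z\mathbf e_1)=f^\circ-g^\circ+\theta\big(e^{z^2/2}-e^{-z^2/2}f^\circ g^\circ\big).$$
The $k$th Taylor coefficient of $f^\circ g^\circ$ has modulus at most $R^2(2D)^k(k!)^{-r}$, because $\sum_i\binom ki^r\le2^k$.

Express the even parts of $G(z\mathbf e_1)$, $f^\circ-g^\circ$ and $f^\circ g^\circ$ as functions $\Gamma$, $E$ and $U$ of $\zeta=z^2/2$. Then
$$\Gamma=E+\theta\,(e^\zeta-e^{-\zeta}U).\tag{12}$$
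The $j$th derivative in $\zeta$ at zero is $2^jj!$ times the coefficient of $z^{2j}$. Using $(2j)!\ge(j!)^2$ and Step 2, we get
$$|E^{(j)}(0)|+|U^{(j)}(0)|\le C^{j+1}(j!)^{1-2r},\qquad|\Gamma^{(j)}(0)|\le C_\epsilon2^jj!\,\delta^{1-\epsilon}.\tag{13}$$

**Step 4: Removing the product term.** For an integer $m$ and $k=\lceil\epsilon m\rceil$, define
$$\mathcal Lh=2^{-k}\big[\partial^m(1+\partial)^kh\big](0).$$
This is a convex combination of the values $h^{(j)}(0)$ with $m\le j\le m+k$. In particular, $\mathcal Le^\zeta=1$. Since $(1+\partial)^k(e^{-\zeta}U)=e^{-\zeta}U^{(k)}$, Leibniz's rule and (13) give
$$|\mathcal L(e^{-\zeta}U)|\le2^m\sup_{j\ge k}C^{j+1}(j!)^{1-2r}.$$
Because $r>1/2$, the right side is at most $1/2$ for all large $m$. Applying $\mathcal L$ to (12) yields
$$|\theta|\le2\max_{m\le j\le m+k}\big(|E^{(j)}(0)|+|\Gamma^{(j)}(0)|\big).$$

Let $m$ be the largest integer with $(m!)^{2r}\le1/\delta$. As $\delta\to0$, Stirling's formula gives
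$$C^m=\delta^{-o(1)},\qquad m!=\delta^{-\frac1{2r}+o(1)},\qquad(m+k)!=(m!)^{1+\epsilon+o(1)} .$$
By (13),
$$|\theta|\le\delta^{1-\frac1{2r}-o(1)}+\delta^{1-\epsilon-\frac{1+\epsilon}{2r}-o(1)}.$$
This proves (11) for small $\delta$. Enlarging $C_\epsilon$ extends it to all $\delta>0$.

**Step 5: Conclusion.** For $j=1,2$, expand the factor $e^{jx\cdot x'}$ of $K^j$ in its power series and cut after degree $l$. This writes $\widetilde K$ as a kernel of rank at most $1+2(l+1)^d$ plus a positive semidefinite kernel whose diagonal is at most $Ce^{-l}$ on $B_D$. Hence
$$\widetilde{\mathcal N}(\lambda)\le1+2(l+1)^d+Ce^{-l}/\lambda .$$
With $l=\lceil\log n\rceil$ this is $O((\log n)^d)$. So (9) applies for large $n$ and gives $\mathbb E\|F_{\mathbf z}\|_\nu^2\le C(\log n)^{d+3}/n$. Combine this with (3), (11) and Jensen's inequality. Since $\epsilon$ was arbitrary, the theorem follows. ∎

### A.5 Proof of Theorem 5: Local Lower Bound

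Constants here may depend on $P$. Write $f=f_*$ and $\theta=n^{-\frac{2r-1}{4r}-\epsilon/2}$.

**An exact shift.** Define
$$\nu'=\frac{(1+\theta f)\,\nu}{1+\theta\int f\,d\nu},\qquad f^\theta=\frac{f+\theta}{1+\theta f}=f+\theta h,\qquad h=\frac{1-f^2}{1+\theta f}.$$
The law $\frac12(1+yf^\theta)\nu'$ is proportional to $(1+\theta y)\rho^{\rm te}$. It therefore has the same class-conditional laws as $P$. It remains to approximate $f^\theta$ within the source class.

**Approximation.** Let $k$ be the least integer with $k^k\ge n^4$, so that $C^k=n^{o(1)}$. On the polydisc of radius $\sqrt k$ we have $|f|\le Re^{dk}$. Thus, for large $n$, $|\theta f|\le1/2$ and $|e^{z\cdot z/2}h(z)|\le C^k$ there. The Taylor coefficients of the last function satisfy $|c_\alpha|\le C^kk^{-|\alpha|/2}$.

Put $u=e^{-|x|^2/2}\sum_{|\alpha|\le k}c_\alpha x^\alpha$. Since $\alpha!\le k^{|\alpha|}$ in this sum,
$$\|u\|_{\mathcal H}\le n^{o(1)},\qquad\sup_{B_D}|u-h|\le C^kk^{-k/2}\le1/n .$$
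Let $T'$ be the covariance operator of $\nu'$, let $\lambda=n^{-1/(2r)}$, and define
$$f'=f+\theta\,\mathbf 1_{[\lambda,\infty)}(T')u .$$
Then
$$\|f'-f^\theta\|_{\nu'}\le\theta\big(\sqrt\lambda\,n^{o(1)}+1/n\big),\tag{14}$$
which is both $o(n^{-1/2})$ and $o(\theta)$.

**Membership in the class.** We have $f'-f=T'^{\,r-1/2}f_1$ with $\|f_1\|_{\mathcal H}\le\theta\lambda^{1/2-r}n^{o(1)}=o(1)$. Also $T\preceq(1+o(1))T'$. Operator monotonicity of $t\mapsto t^{2r-1}$ gives $T^{2r-1}\preceq(1+o(1))T'^{\,2r-1}$. Hence $T^{r-1/2}=T'^{\,r-1/2}B$ for an operator $B$ of norm at most $1+o(1)$.

Since $P$ is interior, $f'$ satisfies Assumption 2 for $\nu'$ when $n$ is large, and $|f'|$ stays bounded away from one on the support of $\nu'$. Let $P_n$ have test law $\frac12(1+yf')\nu'$ and the same training label marginal as $P$. Its weights are $(1+o(1))w$, so $P_n\in\mathcal P_r$.

**Indistinguishability and separation.** The factors $1+yf^\theta$ are bounded away from zero. By (14), the class-conditional laws of $P_n$ have $\chi^2$-divergence $o(1/n)$ from those of $P$. The two sample laws are thus at total variation distance $o(1)$.

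Finally, $h\ge c$ on the support of $\nu$, so (14) gives $\|f'-f\|_\nu\ge c\theta$. The norms of $L^2(\nu)$ and $L^2(\nu')$ are comparable. The two-point bound gives risk at least $c\theta\ge n^{-\frac{2r-1}{4r}-\epsilon}$ for large $n$. ∎
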